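# A sharp limit on fixed perturbation designs for noisy linear effects models

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The pathway graph of a linear effects model (LEM) is identifiable from all single and double perturbations. Noisy experiments must also be repeated. Identifiability does not say how often, or whether a design with higher-order perturbations would be cheaper.

**Results:** We consider LEMs with $n$ genes, one measured effect, contributions at least 1 and independent Gaussian noise of variance $\sigma^2$, where $\sigma^2\ln n\to\infty$. The smallest design, fixed in advance, that permits exact recovery of every such pathway graph has

$$(6+o(1))\,\sigma^2n^2\ln n$$

experiments. The lower bound allows perturbations of any order and any estimator. It holds already for acyclic pathways with asymptotically equal contributions. Single and double perturbations attain it with a polynomial-time estimator. For acyclic pathways, sequentially chosen experiments escape the bound: $O(n^2+\sigma^2n\log^3n)$ of them suffice.

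**Supplementary information:** All proofs follow the references.

## 1 Introduction

A perturbation screen reveals a signaling pathway indirectly. Blocking a gene also blocks the genes downstream of it, and only their joint effect is measured. Szczurek and Beerenwinkel (2016) described this situation by the linear effects model, in which the measurement is a noisy sum of positive contributions of the blocked genes. They proved that single and double perturbations together identify the model, whereas neither kind does so alone. The benefit of repeating experiments was assessed by simulation.

The closest later result is that of Tiuryn and Szczurek (2019), who admitted contributions of both signs and proved identifiability from perturbations of up to three genes. Identifiability has also been studied for the related nested effects models (Tresch and Markowetz, 2008), where the combinatorial knockdowns caused by off-target effects can improve reconstruction (Srivatsa *et al.*, 2018). These results do not determine the experimental cost of learning a noisy LEM. In other fields, query bounds are known for partial orders with exact comparisons (Daskalakis *et al.*, 2011), and sharp thresholds are known for hidden graphs with directly observed noisy edge weights (Ding *et al.*, 2019). A LEM differs in that one measurement depends on many edges and on many unknown continuous parameters.

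This dependence could be an advantage. One edge can influence many experiments, so a good design might replace repetition by cross-checking. Without cross-checking, one measures single perturbations accurately and compares each double perturbation with a single one. A union bound then gives $(16+o(1))\sigma^2\ln n$ repeats per pair, when all contributions are at least 1.

We show that, for exact recovery in the worst case, fixed designs can save asymptotically one quarter of this cost and no more. The lower bound comes from pathways with almost $n^{3/2}$ freely chosen edges, each of which is essentially visible in only one double perturbation. The matching upper bound comes from an estimator that needs $(12+o(1))\sigma^2\ln n$ repeats per pair. Thus the experiments proposed by Szczurek and Beerenwinkel, with extra repeats of the single perturbations, are optimal including the leading constant. To our knowledge, the optimal sample size was not previously known.

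## 2 Linear effects models under noise

A LEM consists of a transitively closed directed graph on $n$ genes and contributions $\beta_g>0$. For a set $e$ of genes, let $D(e)$ consist of $e$ and all its descendants. An experiment targeting $e$ returns

$$Y_e=f(e)+\text{noise},\qquad f(e)=\sum_{g\in D(e)}\beta_g. \tag{1}$$

The noise terms are independent $N(0,\sigma^2)$ variables. We abbreviate $D(\{a\})$ and $f(\{a\})$ to $D(a)$ and $f(a)$.

Uniform guarantees require a lower bound on the contributions. We assume that one is known and take it as the unit of measurement. Let $\mathcal L_n$ be the class of LEMs on $n$ genes with all $\beta_g\ge1$. Cycles are allowed.

A *fixed design* is a list of target sets chosen before any data are seen. The sets may have any size, and repeats count as separate experiments. Let $N^*(n,\sigma)$ be the smallest length of a fixed design for which some estimator returns the correct graph with probability at least $1/2$ for every model in $\mathcal L_n$. All limits are for $n\to\infty$, and $\sigma$ may depend on $n$.

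## 3 A lower bound for all fixed designs

### 3.1 Pathway structure

Fix $0<\eta<1/60$. Let $p=2^t$ be the largest power of two not exceeding $n^{1/2-\eta}$, and set

$$q=\lfloor p^2/\ln^6n\rfloor,\qquad K=2p^2,\qquad L=\lceil2\log_2n\rceil+1.$$

The *core* of the pathway has three parts:

- a set $R$ of $p$ regulators, identified with the field $\mathbb F_{2^t}$;
- a set $B$ of $q$ receivers;
- $K$ *ladders* $W_h$, indexed by $h\in\mathbb F_2^{2t+1}$, each with $L$ layers of three genes.

For large $n$, the core has at most $n^{1-\eta}$ genes. Every remaining gene is a parent of the entire core. Within a ladder, each gene is a parent of all genes in lower layers.

Give regulator $a$ the label $v_a=(1,a,a^3)\in\mathbb F_2^{2t+1}$. These are the BCH labels used to construct variables with limited independence (Alon *et al.*, 1986). For $S\subseteq R$, put

$$v_S=\sum_{a\in S}v_a,\qquad \chi_S(h)=(-1)^{\langle h,v_S\rangle}.$$

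Regulator $a$ is a parent of all of $W_h$ when $\chi_{\{a\}}(h)=-1$.

The unknown edges are encoded by $x\in\{-1,1\}^{R\times B}$. The edge $a\to b$ is present when $x_{ab}=-1$. There are no other edges, and the graph is acyclic and transitively closed.

### 3.2 Contributions

The ladders will cancel the information about $x$ that perturbations of regulators would otherwise reveal. Define

$$m_S=\sum_{b\in B}\prod_{a\in S}x_{ab},\qquad 
\gamma_h=-\frac1K\sum_{S\subseteq R,\ 1\le|S|\le2}m_S\chi_S(h). \tag{2}$$

Number the layers from the bottom, and let

$$y_1=\tfrac13(-2)^{1-L},\qquad y_i=-(-2)^{i-1-L}\quad(2\le i\le L).$$

Each gene in layer $i$ of $W_h$ has contribution $1+1/\ln n+\gamma_hy_i$. All other genes have contribution 1. Write $f_x$ for the resulting mean response.

The alternating signs let the total contribution of a ladder change while its single perturbation effects barely move. This uses the familiar exponential growth of Möbius functions of layered orders (see Ziegler, 1991).

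### 3.3 Limits of recovery

Call an experiment *direct* if it targets exactly one regulator, one receiver and nothing else. Let $x^{ab}$ denote $x$ with entry $(a,b)$ negated.

LEMMA 1: *For a fraction $1-o(1)$ of all $x$, every contribution lies in $[1,1+2/\ln n]$.*

LEMMA 2: *A direct experiment has mean $f_x(\{a,b\})=c_{ab}+x_{ab}/2$, where $c_{ab}$ does not depend on $x$. If the roles in the construction are assigned to the $n$ genes uniformly at random, then for every fixed $x$, $(a,b)\in R\times B$ and target set $e$,*

$$\mathbb E\Big[\big(f_{x^{ab}}(e)-f_x(e)\big)^2\,\mathbf 1\{e\text{ is not direct}\}\Big]=O(n^{-2-\eta}).$$

*The implied constant depends only on $\eta$.*

THEOREM 1: *Fix $0<\varepsilon<1/2$. Suppose that a fixed design has at most $\sigma^2n^{2+\varepsilon/60}$ experiments, and that at least $\varepsilon n^2$ of the possible double perturbations are each performed at most $(12-\varepsilon)\sigma^2\ln n$ times. For every estimator there is an acyclic LEM, with all contributions in $[1,1+2/\ln n]$, whose graph it recovers with probability $o(1)$.*

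The allowed budget exceeds the optimal one by a power of $n$. Even that many other experiments cannot substitute for repeating almost every pair.

## 4 Learning the pathway at the threshold

Fix $\varepsilon>0$ and put $r=\lceil(12+\varepsilon)\sigma^2\ln n\rceil$. Perform each double perturbation $r$ times. Perform each single perturbation in two independent batches of $\lceil\sqrt n\rceil r$ repeats. With probability $1-o(1)$, all batch averages of single perturbations are accurate to $n^{-1/4}$.

### 4.1 Ordering the genes

Number the genes $1,\dots,n$ by increasing first-batch average. If $b\in D(a)$ and $a\notin D(b)$, then $f(a)\ge f(b)+1$, so $b<a$. We condition on an accurate first batch. From now on, $\bar Y_e$ denotes an average of the remaining data.

Call the first gene in each strongly connected component its *leader*. Move the total contribution of the component to its leader, and replace $D(a)$ by $\{a\}$ together with the leaders in $D(a)$. This preserves $f$ and gives a transitively closed acyclic graph with $D(a)\subseteq\{1,\dots,a\}$. Leaders have contribution at least 1, and other genes have contribution 0. Below, $D$ and $\beta$ refer to this reduced model.

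Once $D(a)$ is known, so is the leader of $a$. Indeed, a gene $b\in D(a)\setminus\{a\}$ has $f(b)=f(a)$ if it is that leader, and $f(b)\le f(a)-1$ otherwise. It therefore suffices to recover $D(1),D(2),\dots$ in turn.

### 4.2 Predictions from earlier genes

Suppose that $D(c)$ is known for all $c<a$. A *candidate* is a vector $z\in\{0,1\}^{a-1}$ supported on leaders. The true candidate $z^*$ indicates $D(a)\setminus\{a\}$. For $c,g<a$, define

$$T_c=\bar Y_{\{a,c\}}-\bar Y_{\{a\}},\qquad X(z)_{cg}=\mathbf 1\{g\in D(c)\}(1-z_g).$$

Then $\mathbb ET=X(z^*)\beta_{<a}$. In particular, for a leader $b<a$,

$$\mathbb ET_b=0\ \text{ if }z_b^*=1,\qquad \mathbb ET_b\ge1\ \text{ if }z_b^*=0. \tag{3}$$

Let $\hat\beta$ be the ordinary least squares estimate of $\beta_{<a}$ from the averages of all single and double perturbations among genes below $a$. Let $V_a$ be the Gram matrix of this regression, that is, the sum of $\mathbf 1_{D(e)}\mathbf 1_{D(e)}^\top$ over these target sets. It is invertible because the single perturbations give a unit triangular matrix. Put

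$$C_a(z)=I+\mathbf 1\mathbf 1^\top+X(z)V_a^{-1}X(z)^\top,\qquad s^2=\sigma^2/r.$$

The averages are independent and have variance at most $s^2$, so

$$\operatorname{Cov}\big(T-X(z)\hat\beta\big)\preceq s^2C_a(z). \tag{4}$$

### 4.3 Comparing candidates

Two candidates are compared by the first applicable rule.

**Rule 1 (several differences).** If they differ in at least two positions, the one with the strictly smaller score $\sum_bz_b(T_b-1/2)$ wins.

Otherwise, call them $z^0$ and $z^1$, according to their value at the single position $b$ where they differ. Let $\ell$ be the highest binary digit at which the integers $a$ and $b$ differ. This digit is 1 in $a$ and 0 in $b$. Set

$$H=\{c<a:\text{digit }\ell\text{ of }c\text{ is }1\}.$$

Thus $b\notin H$. Let $A$ be the matrix with rows $\mathbf 1_{D(c)}^\top\in\mathbb R^n$ for $c\in H$, and let $u$ be its column $b$. The subscript $H$ denotes a subvector or principal submatrix.

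**Rule 2 (a cross-check is available).** Suppose that $u^\top(C_a(z^i)_H)^{-1}u\ge1/2$ for some $i\in\{0,1\}$. For the smallest such $i$, put

$$w=\frac{(C_a(z^i)_H)^{-1}u}{u^\top(C_a(z^i)_H)^{-1}u},\qquad 
T'=w^\top\big(T-X(z^i)\hat\beta\big)_H+1-i.$$

Then $z^1$ wins if $(2T_b+T')/3<1/2$, and $z^0$ wins otherwise.

**Rule 3 (no cross-check is available).** Let $P$ be the orthogonal projection onto the row space of $A$, and let $\tau_{ab}=P_{bb}$ be the leverage of column $b$. Extend $z^i$ to $\tilde z^i\in\{0,1\}^n$ by a one at position $a$ and zeros afterwards. The *favourite* is the candidate with the smaller value of $|((I-P)\tilde z^i)_b|$, with ties going to $z^0$. Define

$$k_{ab}=\min\{\sqrt n,\max\{1,n\tau_{ab}\}\},\qquad 
\alpha=\frac{\ln k_{ab}}{\ln n},\qquad 
\theta=\frac{\sqrt{2-\alpha}}{\sqrt{2-\alpha}+\sqrt{1+\alpha}}.$$

Use the threshold $\theta$ if $z^1$ is the favourite, and $1-\theta$ otherwise. Then $z^1$ wins if $T_b$ is below the threshold, and $z^0$ wins otherwise.

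To estimate $z^*$, minimize the score coordinate by coordinate. Among this minimizer and the candidates differing from it in one position, select one that beats all the others. Report failure if there is none.

### 4.4 Recovery guarantee

For the analysis, all comparisons are defined using the true earlier sets $D(c)$. Call $(a,b)$ *unchecked* if Rule 3 applies to $z^*$ and its neighbour at position $b$. Call an unchecked pair *surprising* if $k_{ab}<\sqrt n$ and $z^*$ is not the favourite. Neither property depends on the remaining noise.

LEMMA 3: *For the true candidates, $\sum_a\log_2\det C_a(z^*)\le2n\log_2n$.*

LEMMA 4: *If $C\succeq I$, the integer vectors $u$ with $u^\top C^{-1}u<1/2$ span a space of dimension at most $\log_2\det C$.*

LEMMA 5: *Uniformly over $\mathcal L_n$,*

$$\sum_{(a,b)\text{ unchecked}}k_{ab}=O(n^2\log^2n),\qquad 
\sum_{(a,b)\text{ surprising}}\frac1{k_{ab}}=O(n\log^2n).$$

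THEOREM 2: *For every fixed $\varepsilon>0$, the design and estimator of this section recover the graph with probability $1-o(1)$, uniformly over $\mathcal L_n$ and $\sigma>0$. The estimator uses polynomially many real operations on the replicate averages.*

THEOREM 3: *If $\sigma^2\ln n\to\infty$, in particular if $\sigma$ is constant, then*

$$N^*(n,\sigma)=(6+o(1))\,\sigma^2n^2\ln n.$$

Lemma 5 explains the constant. Among unchecked pairs with $k_{ab}$ near $n^\alpha$, at most about $n^{2-\alpha}$ agree with the favourite and at most about $n^{1+\alpha}$ disagree. Separating two Gaussian populations of these sizes takes $2(\sqrt{2-\alpha}+\sqrt{1+\alpha})^2\sigma^2\ln n$ repeats. The coefficient is largest at $\alpha=1/2$, where it equals 12.

## 5 Comparison with sequential designs

The construction in Section 3 hides a small core among many upstream genes. An experimenter who can react to earlier results can locate that core, and the lower bound no longer applies.

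THEOREM 4: *A randomized sequential procedure, with target sets of unrestricted size, recovers the graph of every acyclic model in $\mathcal L_n$ with probability $1-o(1)$ using $O(n^2+\sigma^2n\log^3n)$ experiments.*

For $\sigma^2\ge n$, this improves on every fixed design by a factor of order at least $n/\log^2n$.

## 6 Conclusion

For positive LEMs with one Gaussian readout and $\sigma^2\ln n\to\infty$, single and double perturbations form an asymptotically optimal fixed design for exact recovery. Cross-checking reduces the repeat coefficient from 16 to 12, and higher-order perturbations cannot reduce it further.

These are worst-case statements for large pathways. They do not prescribe the number of repeats for a ten-gene screen, and they leave room for savings under structural priors or when a few wrong edges are acceptable. We have not determined the optimal cost of noisy sequential designs.

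## Supplementary Material

Throughout, $n$ is sufficiently large.

### S1 Proofs for the lower bound

**Proof of Lemma 1.** We use the following consequence of O'Donnell (2014, Theorem 9.23). If $Q$ is a polynomial of degree at most two in independent uniform signs, then

$$\Pr\big(|Q|>\lambda(\mathbb EQ^2)^{1/2}\big)\le\exp(-\lambda/3)\qquad(\lambda\ge6).$$

By (2), $\gamma_h$ is a sum of at most $qp^2$ distinct monomials of degree one or two in $x$, with coefficients $\pm1/K$. For uniform $x$, therefore,

$$\mathbb E\gamma_h^2\le q/(4p^2)\le\ln^{-6}n.$$

Take $\lambda=\ln^2n$ and a union bound over the $K\le n$ ladders. With probability $1-o(1)$, all $|\gamma_h|\le1/\ln n$. Since $|y_i|\le1$, the claim follows. ∎

**Proof of Lemma 2.**

*Labels.* We have $v_S\ne0$ whenever $1\le|S|\le5$. The first coordinate excludes odd sizes, and the second excludes size two. For size four, vanishing would give $a+b=c+d\ne0$ and $a^3+b^3=c^3+d^3$. In characteristic two, $a^3+b^3=(a+b)^3+ab(a+b)$, so $ab=cd$. Then $\{a,b\}$ and $\{c,d\}$ are the roots of the same quadratic, a contradiction.

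Consequently, the characters in (2) are distinct and nontrivial, and $\sum_h\gamma_h=0$.

Write $\Delta$ for the change caused by negating $x_{ab}$. Then $|\Delta m_S|=2$ if $a\in S$, and $\Delta m_S=0$ otherwise. Exactly $p$ sets in (2) contain $a$. The triangle inequality and orthogonality of characters give

$$|\Delta\gamma_h|\le\frac1p,\qquad \sum_h(\Delta\gamma_h)^2=\frac{4p}K=\frac2p. \tag{5}$$

*Ladders.* For $U\subseteq W_h$, let $\omega(U)$ be the sum of the values $y_i$ over the genes of $D(U)$. By induction, the lowest $i$ layers have total $(-2)^{i-L}$. Hence $\omega(W_h)=1$.

A nonempty $D(U)$ consists of some complete lowest layers and part of the next layer. Its total lies between two consecutive partial totals. For a single gene, the total is zero above layer 1 and $y_1$ in layer 1. Thus

$$|\omega(U)|\le1\ \text{ for all }U,\qquad |\omega(U)|\le n^{-2}\ \text{ if }|U|\le1. \tag{6}$$

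*Responses.* The total contribution of the core does not depend on $x$. Hence $\Delta f(e)=0$ whenever $e$ contains a gene outside the core.

For $e$ inside the core, put $E=e\cap R$ and

$$\pi_{b'}=\prod_{c\in E}\frac{1+x_{cb'}}2,\qquad \pi_h=\prod_{c\in E}\frac{1+\chi_{\{c\}}(h)}2.$$

These indicate that $E$ does not reach the receiver $b'$ or the ladder $W_h$, respectively. Summing the perturbed contributions and using $\sum_h\gamma_h=0$ gives

$$f_x(e)=c(e)-\Phi(E)+\sum_{b'\in e\cap B}\pi_{b'}+\sum_h\gamma_h\pi_h\,\omega(e\cap W_h), \tag{7}$$

where $c(e)$ does not depend on $x$, and

$$\Phi(E)=\sum_{b'\in B}\pi_{b'}+\sum_h\gamma_h\pi_h=2^{-|E|}\sum_{S\subseteq E}(m_S-m_S^*).$$

Here $m_S^*=m_{S'}$ if there is a set $S'$ of size one or two with $v_{S'}=v_S$, and $m_S^*=0$ otherwise. Such an $S'$ is unique.

By the label property, $m_S-m_S^*$ equals $q$ for $S=\emptyset$, vanishes for $|S|\in\{1,2\}$, and equals $m_S$ for $|S|=3$. In particular, (7) gives the stated mean of a direct experiment. Also $|\Delta\Phi(E)|\le4$, and $\Delta\Phi(E)=0$ unless $|E|\ge4$, or $|E|=3$ and $a\in E$.

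*Averaging over assignments.* By (5)–(7), we always have $|\Delta f(e)|\le5+n$. If $|e|>5/\eta$, then $e$ lies in the core with probability at most $n^{-\eta|e|}\le n^{-5}$, which proves the bound in this case.

Suppose that $|e|\le5/\eta$. We bound the mean squared change of each variable term in (7), on the event that $e$ lies in the core and is not direct.

1. The change in $\Phi$ is bounded. It is nonzero with probability $O(p^4/n^4+p^2/n^3)=O(n^{-2-2\eta})$.
2. The receiver sum changes by at most 1. A change requires $e$ to contain $a$, $b$ and a third core gene, which has probability $O(n^{-2-\eta})$.
3. The ladder sum has at most $|e|$ nonzero terms. A given ladder contains two genes of $e$ with probability $O(L^2/n^2)$. By Cauchy–Schwarz, (5) and (6), the mean squared change is at most

$$|e|\sum_h(\Delta\gamma_h)^2\,\mathbb E\,\omega(e\cap W_h)^2=O\!\left(\frac{L^2}{pn^2}\right).$$

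All three bounds are $O(n^{-2-\eta})$. ∎

**Proof of Theorem 1.** We show that changing a single edge usually improves the likelihood. This is a standard route to exact recovery lower bounds (see Abbe *et al.*, 2016).

Set $\eta=\varepsilon/30$ and $\rho=(12-\varepsilon)\ln n$. Call a pair *light* if it is targeted at most $\rho\sigma^2$ times. For $i\in R\times B$, define

$$d(x,i)^2=\sigma^{-2}\sum_{e\text{ not direct}}\big(f_{x^i}(e)-f_x(e)\big)^2,$$

where the sum runs over the design with multiplicity.

Under a random assignment of roles, the expected fraction of light pairs in $R\times B$ is at least $2\varepsilon$. The fraction is therefore at least $\varepsilon$ with probability at least $\varepsilon$. By Lemma 2, the average of $d(x,i)^2$ over $x$ and $i$ has expectation $O(n^{-\eta/2})$. Markov's inequality lets us fix an assignment with at least $\varepsilon pq$ light pairs in $R\times B$ and with average $d(x,i)^2=o(1)$.

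For each of these light pairs, give the estimator an additional independent Gaussian observation, if needed, so that the total precision for that pair is exactly $\rho$. This can only help it.

Now draw $x$ uniformly. We temporarily allow the $x$ excluded by Lemma 1, since (1) still defines a distribution for them. Split the log likelihood ratio of $x^i$ against the true $x$ as $\Lambda_i+\Lambda_i'$, with the first term from direct experiments and the second from all others.

Given $x$, we have $\Lambda_i'\sim N(-d^2/2,d^2)$, where $d=d(x,i)$. Hence $\Pr(\Lambda_i'<-1\mid x)\le4d^2$. This follows from Chebyshev's inequality for $d\le1$ and is trivial otherwise. By Markov's inequality, with probability $1-o(1)$ at least $\varepsilon pq/2$ light pairs have $\Lambda_i'\ge-1$.

Condition on $x$ and on all experiments that are not direct. By Lemma 2, the variables $\Lambda_i$ for light pairs are independent $N(-\rho/2,\rho)$. Moreover,

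$$\Pr(\Lambda_i>1)=n^{-3/2+\varepsilon/8-o(1)},\qquad pq=n^{3/2-\varepsilon/10-o(1)}.$$

The product tends to infinity. With probability $1-o(1)$, some $x^i$ therefore has strictly larger likelihood than $x$.

Maximum likelihood maximizes the success probability under the uniform prior, and the graph determines $x$. Every estimator thus has average success probability $o(1)$. This remains true on the fraction $1-o(1)$ of values of $x$ supplied by Lemma 1, so it holds for at least one of them. ∎

### S2 Proofs for the upper bound

**Proof of Lemma 3.** We telescope determinants, as in analyses of online regression (e.g. Abbasi-Yadkori *et al.*, 2011).

In the regression on genes $1,\dots,a$, replace the parameter $\beta_a$ by $f(a)$. This change of variables has determinant 1 and leaves the old rows unchanged. The row of $\{a\}$ becomes $(0,1)$, and the new double perturbations have matrix $[X(z^*)\ \ \mathbf 1]$. The matrix determinant lemma gives

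$$\det V_{a+1}=\det V_a\cdot\det C_a(z^*),$$

with empty determinants equal to 1. The product of the determinants $\det C_a(z^*)$ is therefore $\det V_{n+1}$. The diagonal entries of $V_{n+1}$ are at most $n^2$, so Hadamard's inequality bounds its determinant by $n^{2n}$. ∎

**Proof of Lemma 4.** Let the columns of $U$ be $d$ linearly independent vectors of the stated kind. Then $\det(U^\top U)$ is a positive integer.

Factor $C^{-1/2}U=QF$, where $Q$ has orthonormal columns and $F$ is square. Hadamard's inequality gives

$$(\det F)^2=\det(U^\top C^{-1}U)\le2^{-d}.$$

All eigenvalues of $C$ are at least 1, so interlacing gives $\det(Q^\top CQ)\le\det C$. Hence

$$1\le\det(U^\top U)=(\det F)^2\det(Q^\top CQ)\le2^{-d}\det C.\qquad∎$$

**Proof of Lemma 5.** Fix $a$ and a digit $\ell$. These determine $H$, $A$ and $P$. Let $J$ be the set of $b$ for which $(a,b)$ is unchecked and has digit $\ell$.

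Rule 2 fails for the true candidate at every $b\in J$. By Lemma 4 and interlacing, the corresponding columns of $A$ satisfy

$$\operatorname{rank}A_J\le\log_2\det\big(C_a(z^*)_H\big)\le\log_2\det C_a(z^*).$$

The principal submatrix of $P$ on $J$ is $A_J^\top(AA^\top)^+A_J$, where $+$ denotes the pseudoinverse. Its eigenvalues lie in $[0,1]$, and its rank is at most $\operatorname{rank}A_J$. Its trace $\sum_{b\in J}\tau_{ab}$ thus obeys the same bound.

Summing over $a$ and the $O(\log n)$ digits, Lemma 3 gives

$$\sum_{(a,b)\text{ unchecked}}\tau_{ab}=O(n\log^2n).$$

The first claim follows from $k_{ab}\le1+n\tau_{ab}$.

For the second claim, fix $b$ and $\ell$, and list the corresponding surprising pairs by increasing $a$. At such a pair, $\tau_{ab}<n^{-1/2}\le1/2$. The two residuals used to choose the favourite differ by $1-\tau_{ab}$. The true candidate is not the favourite, so $v=(I-P)\mathbf 1_{D(a)}$ satisfies

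$$|v_b|\ge1/4,\qquad \|v\|^2\le n.$$

Since digit $\ell$ of $a$ is 1, the row $\mathbf 1_{D(a)}^\top$ belongs to every later matrix $A$ for this digit. Adding it changes $P$ to $P+vv^\top/\|v\|^2$, which raises $P_{bb}$ by at least $1/(16n)$. Adding other rows never lowers $P_{bb}$.

The $j$-th listed pair therefore has $k_{ab}\ge\max\{1,(j-1)/16\}$. The reciprocals sum to $O(\log n)$. Summing over $b$ and $\ell$ completes the proof. ∎

**Proof of Theorem 2.** A batch average of a single perturbation has variance at most $s^2/\sqrt n$. Its error exceeds $n^{-1/4}$ in absolute value with probability at most $2n^{-6}$. This justifies the reduction in Section 4.1.

We bound the probability that the true candidate fails some comparison while all second-batch averages have this accuracy. On that event, $T_b-\mathbb ET_b$ is within $n^{-1/4}$ of $\xi_{ab}$, the error of $\bar Y_{\{a,b\}}$. The errors $\xi_{ab}$ are independent $N(0,s^2)$ variables.

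Put $\delta=\varepsilon/20$. If $Z$ is a centred Gaussian variable with variance at most $s^2/\nu$, and $1/\sqrt6\le\mu\le1$, then the Gaussian tail bound and the choice of $r$ give

$$\Pr(Z\ge\mu-n^{-1/4})\le n^{-\nu(6\mu^2+\delta)}. \tag{8}$$

*Rule 1.* Consider a candidate at distance $j\ge2$ from $z^*$. By (3), failure requires an average of $j$ signed errors $\xi_{ab}$ to reach $1/2-n^{-1/4}$. There are at most $n^{j+1}$ choices of $a$ and the candidate. By (8), the total failure probability is at most

$$\sum_{j\ge2}n^{j+1}n^{-j(3/2+\delta)}\le\sum_{j\ge2}n^{-j\delta}=o(1).$$

*Rule 2.* If $z^*=z^j$, then

$$\mathbb E\big(T-X(z^i)\hat\beta\big)_H=(i-j)\beta_bu.$$

Since $w^\top u=1$ and $\beta_b\ge1$, the mean of $T'$ is at most 0 when $j=1$ and at least 1 when $j=0$. By (4), its variance is at most $2s^2$. It is independent of $\xi_{ab}$, because $b\notin H$ and $\hat\beta$ uses only earlier genes.

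Thus $(2\xi_{ab}+T'-\mathbb ET')/3$ has variance at most $2s^2/3$. Applying (8) with $\nu=3/2$ and $\mu=1/2$ bounds the failure probability by $n^{-9/4}$. There are fewer than $n^2$ such comparisons.

*Rule 3.* By Cauchy–Schwarz, $\sqrt{2-\alpha}+\sqrt{1+\alpha}\le\sqrt6$. Hence

$$6\theta^2\ge2-\alpha,\qquad 6(1-\theta)^2\ge1+\alpha.$$

If $z^*$ is the favourite, then $\mathbb ET_b$ lies on the correct side of the threshold by at least $\theta$. Otherwise it does so by at least $1-\theta$. By (8), the respective failure probabilities are at most

$$k_{ab}\,n^{-2-\delta}\qquad\text{and}\qquad n^{-1-\delta}/k_{ab}.$$

These coincide when $k_{ab}=\sqrt n$, so the second bound is needed only for surprising pairs. By Lemma 5, the total is $O(n^{-\delta}\log^2n)$.

With probability $1-o(1)$, the true candidate therefore wins every comparison at every step. Rule 1 then places it within distance one of the score minimizer, so it is examined and selected. Induction on $a$ proves correctness. Each step involves $O(n^2)$ comparisons, each requiring polynomially many real operations. ∎

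**Proof of Theorem 3.** The design in Theorem 2 has

$$r\binom n2+2n\lceil\sqrt n\rceil r=(6+\varepsilon/2+o(1))\,\sigma^2n^2\ln n$$

experiments, and $\varepsilon>0$ is arbitrary.

Conversely, suppose that a design has at most $(6-\kappa)\sigma^2n^2\ln n$ experiments for a fixed $\kappa>0$. At most $(6-\kappa)n^2/(12-\varepsilon)$ pairs can be targeted more than $(12-\varepsilon)\sigma^2\ln n$ times. For sufficiently small fixed $\varepsilon$, at least $\varepsilon n^2$ pairs remain, and Theorem 1 applies. ∎

### S3 Proof for sequential designs

**Proof of Theorem 4.** We combine orthogonal weighing designs (Hotelling, 1944) with random sampling in the manner of Clarkson and Shor (1989).

Repeat each single perturbation $\lceil64\sigma^2\ln n\rceil$ times and sort the averages. With probability $1-o(1)$, descendants precede their ancestors. Process the genes in this order. At gene $a$, the graph on the earlier genes is known, and we must determine which of them lie in $D(a)$.

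*Testing an antichain.* Let $U$ be a nonempty set of earlier genes with no edges between them. Let $J$ consist of $a$ and all strict descendants of members of $U$. For $e\subseteq U$,

$$f(J\cup e)=f(J)+\sum_{b\in e}\beta_b\mathbf 1\{b\notin D(a)\}.$$

Take a Hadamard matrix whose order $m$ is the least power of two at least $\max\{|U|,64\sigma^2\ln n\}$. Assign distinct columns to the genes of $U$. For each row, perform one experiment with $e$ given by its positive entries and one with $e$ given by its negative entries, and subtract.

Orthogonality yields an unbiased Gaussian estimate of each coefficient $\beta_b\mathbf 1\{b\notin D(a)\}$, with variance $2\sigma^2/m$. Thresholding at $1/2$ errs with probability at most $n^{-4}$ per gene. The cost is $O(|U|+\sigma^2\log n)$.

*Using few antichains.* Let $Q_0$ be the set of earlier genes. Form $Q_{j+1}$ by keeping each member of $Q_j$ independently with probability $1/2$. For $M=\lceil4\log_2n\rceil$, the set $Q_M$ is empty except with probability at most $n^{-3}$.

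Determine membership in $D(a)$ on $Q_{M-1},\dots,Q_0$ in turn. Once $Q_{j+1}$ is classified, descendants of its members in $D(a)$ are known to be in $D(a)$. Ancestors of its other members are known to be outside.

Given $Q_j$, a gene in $D(a)$ with at least $M$ ancestors in $D(a)\cap Q_j$ remains unresolved with probability at most $2^{-M}\le n^{-4}$. The same holds for a gene outside $D(a)$ with at least $M$ descendants in $Q_j\setminus D(a)$. A union bound over $a$, $j$ and the genes shows that, with probability $1-o(1)$, no unresolved chain in any $Q_j$ has more than $2M$ genes. Repeatedly removing sinks splits the unresolved genes into at most $2M$ antichains, which we test as above. We abort if more antichains are needed or if $Q_M\ne\emptyset$.

For each $a$, at most $2M^2$ antichains are tested, and each earlier gene is tested at most once. The total cost is $O(n^2+\sigma^2n\log^3n)$, and the total probability of an error or an abort is $o(1)$. ∎
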